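# Instant Loss of Analyticity from a Sine Wave: The Sharp Spectral Error Floor for the Supercritical Space–Time Fractional Burgers Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang's Fractional Fourier Neural Operator (FrFNO) adds a learned $K$-mode correction to the Mittag–Leffler propagator, and its error floor is governed by the Fourier tail of the residual. We determine how fast this tail must decay for smooth solutions of the periodic space–time fractional Burgers equation with analytic data and diffusivity. The decay is exponential if the Caputo order is $\alpha=1$ or the Laplacian order is $s\ge1/2$. If $\alpha<1$ and $s<1/2$, exponential decay fails for a single sine wave of any amplitude. For this datum and constant diffusivity $\nu$, the tail at every positive time of smooth existence is
$$\exp\Big(-(1+o(1))\frac{\nu K^{2s}}{2s\beta M}\Big),$$
where $\beta$ is the advective strength and $M$ is the largest slope attained so far. The matching upper bound, with $\min\nu$, holds for all analytic data and diffusivities. For the sine wave, the Duhamel–Dyson series has radius of convergence zero. Over its translates, neither polynomial base fields nor learned linear bases improve the exponent $2s$. At short times, analyticity is also lost for almost every datum on segments joining the sine wave to other nondegenerate one-signed odd profiles. The lower bounds rest on a hidden positivity: for constant $\nu$ and $s\le1/2$, the flow preserves complete monotonicity of the sine coefficients.

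## 1 Introduction

Evolution equations with a Caputo derivative and a fractional Laplacian model transport with long waiting times and long jumps. A basic nonlinear example is
$$\partial_t^\alpha u=F(u):=-\nu(x)(-\Delta)^su-\beta u\,\partial_1u,\qquad u(0)=u_0. \tag{1}$$
FrFNO [1] approximates its solution by a frozen-coefficient Mittag–Leffler base field plus a learned residual $r$. In the analysis of [1], which is set on the torus, mesh refinement drives the error to a floor containing the tail $\sigma_K(r)$ beyond the $K$ retained modes. The bound given there is $\sigma_K(r)\lesssim K^{-\gamma}$ for $H^\gamma$ data, with $s>1/2$ required for the advective term.

The main experiments of [1] use trigonometric polynomials as data, analytic diffusivities, and orders down to $s=0.35$. It is natural to ask how far the bound can be improved for such inputs. For a short horizon and weak advection, one would expect $e^{-cK}$.

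The theory without memory supports that expectation. For $\alpha=1$ and constant $\nu$ on the circle, solutions are analytic when $s\ge1/2$, while blowup can occur when $s<1/2$ [2]. For Euler-type equations, analyticity persists as long as the solution is smooth [3, 4], and numerical studies follow the approach to blowup through the shrinking analyticity strip [5]. Work on singularities of the time-fractional Burgers equation has addressed finite-time blowup [6].

The closest regularity result we know is that of Biswas [7], who obtains Gevrey weights $e^{\rho|k|^{2s}}$ for the supercritical quasi-geostrophic equation with $\alpha=1$. There the exponent measures the smoothing of rough data and is already sharp for the linear equation. Here the datum and its linear evolution consist of one mode. The non-analytic tail is created by advection and memory together, even when the solution is globally smooth.

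The paper makes three contributions.

1. **Upper bounds.** For analytic inputs and every $s\in(0,1]$, we improve the floor of smooth periodic solutions to $\exp(-cK^{\min(1,2s)})$. The constant is explicit when $s<1/2$.
2. **Sharpness.** For $\alpha<1$, $s<1/2$ and constant $\nu$, both exponent and constant are attained on a cone of data containing a sine wave. At short times the exponent is also attained almost everywhere on segments leaving that cone.
3. **Limits of injection.** For translated sine waves in this regime, we compute the minimax error over all polynomial base fields and linear correction spaces, and we show that the Duhamel–Dyson series diverges.

## 2 Problem formulation and spectral setting

### 2.1 Solutions and the error floor

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized measure. Write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_m$ for the $H^m$ norm, $\Lambda=(-\Delta)^{1/2}$ and $\langle k\rangle=(1+|k|^2)^{1/2}$. Throughout we assume:

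**(H1)** $\alpha,s\in(0,1]$, $\beta>0$, and $u_0$ and $\nu$ are real analytic, with $\nu_{\min}=\min\nu>0$.

A *smooth solution* belongs to $C([0,T];H^m)$ for all $m$ and satisfies $u=u_0+I^\alpha F(u)$, where $I^\alpha$ is the Riemann–Liouville integral. By Lemma A.2 there is a unique one on a maximal interval $[0,T^*)$. For $T<T^*$ set
$$M(T)=\max_{0\le t\le T}\|\nabla u(t)\|_\infty .$$
As in [1], with $\bar\nu$ the mean of $\nu$, let
$$u_{\rm base}(t)=E_\alpha(-\bar\nu t^\alpha\Lambda^{2s})u_0,\qquad r=u-u_{\rm base},\qquad \sigma_K(f)^2=\sum_{|k|\ge K}|\hat f_k|^2 .$$
Thus $\sigma_K(r)$ is the error left by the best correction supported in $|k|<K$. Since $0<E_\alpha(-x)\le1$ for $x\ge0$,
$$|\sigma_K(r)-\sigma_K(u)|\le\sigma_K(u_0)\le Ce^{-cK}. \tag{2}$$

### 2.2 The Caputo derivative

Let $\alpha<1$. Applying the Hölder mapping property of $I^\alpha$ twice shows that smooth solutions are locally $C^{\alpha+\epsilon}$ on $(0,T]$ in every $H^m$. For continuous functions on $[0,T]$ with this regularity we use Marchaud's formula [8, §§3, 13],
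$$\partial_t^\alpha y(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{y(t)-y(t-h)}{h^{1+\alpha}}\,dh, \tag{3}$$
where $y=y(0)$ at negative times. It has two standard consequences (compare [9]).

**(C1)** If $\Psi$ is convex with Lipschitz gradient, then $\partial_t^\alpha\Psi(u)\le\langle\nabla\Psi(u),\partial_t^\alpha u\rangle$.

**(C2)** Let $y_0,C>0$ and $y(0)<y_0$. If $\partial_t^\alpha y\le Cy$ whenever $y\le y_0E_\alpha(CT^\alpha)$, then $y<y_0E_\alpha(Ct^\alpha)$ on $[0,T]$.

For (C1), use the tangent-plane inequality inside (3). For (C2), at a first contact time (3) would give $\partial_t^\alpha y>Cy$. When $\alpha=1$ these are the chain rule and Grönwall's inequality.

## 3 The completely monotone construction

### 3.1 An invariant cone

Let $\nu$ be constant. By uniqueness, odd functions of $x_1$ remain so. For $u=-\sum_{k\ge1}a_k(t)\sin kx_1$, equation (1) reads
$$\partial_t^\alpha a_k+\nu k^{2s}a_k=\beta Q_k(a),\qquad Q_k(a)=\frac k4\Big(\sum_{i+j=k}a_ia_j-2\sum_{j\ge1}a_ja_{j+k}\Big). \tag{4}$$
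With $N_p(a)=\sum_kk^pa_k$, we have $\sum_k k^pQ_k(a)=\frac14\sum_{i,j}\big((i+j)^{p+1}-|i-j|^{p+1}\big)a_ia_j$. In particular,
$$\sum_kkQ_k(a)=N_1(a)^2,\qquad \sum_kk^3Q_k(a)=4N_1(a)N_3(a). \tag{5}$$

The two sums in (4) have opposite signs, so a lower bound on $a_k$ must exclude cancellation. We use the cone
$$\mathcal C=\Big\{b\in\ell^2:\ b_k=\int_{[0,1)}z^{k-1}\,d\mu(z)\ \text{ for a finite measure }\mu\ge0\Big\}.$$
By Hausdorff's moment theorem, $\mathcal C$ consists of the completely monotone sequences in $\ell^2$, so it is closed and convex. Its elements are nonnegative, nonincreasing and log-convex.

**(H2)** $\nu$ is constant, and $u_0=-\sum_ka_k(0)\sin kx_1\ne0$ with $a(0)\in\mathcal C$.

The sine wave $-A\sin x_1$, $A>0$, satisfies (H2) with $\mu=A\delta_0$.

**Proposition 3.1 (Invariance).** *Assume (H1), (H2) and $s\le1/2$. Then $a(t)\in\mathcal C$ for all $t<T^*$. If $\beta\|\nabla u_0\|_\infty<\nu$, then $T^*=\infty$ and $M(T)=\|\nabla u_0\|_\infty$ for every $T$.*

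An atom of $\mu$ at $z>0$ contributes a pair of poles at $x_1=\pm i\log(1/z)$. Condensation of poles on the imaginary axis is familiar for the classical Burgers equation [10, 11], and it motivated the choice of cone. No Cole–Hopf formula is used here.

### 3.2 The role of memory

The following heuristic explains the rate. On the cone, the maximal slope is $S(t)=N_1(a(t))$, and $Q_k\approx-Sk\,\partial_ka_k$ for large $k$. Balancing this transport against $\nu k^{2s}a_k$ gives $\log a_k\approx-\nu k^{2s}/(2s\beta S)$.

The time derivative could upset this balance. On a quantity of size $e^{-\ell}$, however, $\partial_t^\alpha$ costs on average only about a factor $\ell^\alpha$, which is of lower order when $\alpha<1$. A mode that has been excited is then retained up to a power of $k$. Hence the steepest past slope sets the rate.

## 4 Error analysis

We state the results here and prove them in Appendix A.

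### 4.1 Three structural results

**Theorem 4.1 (Upper bounds).** *Assume (H1) and let $T<T^*$.*

*(a) If $\alpha=1$ or $s\ge1/2$, then $\sigma_K(r(T))\le Ce^{-cK}$ for some $c>0$.*

*(b) If $s<1/2$, then $\sigma_K(r(T))\le C_\rho e^{-\rho K^{2s}}$ for every $\rho>0$ with $2s\beta M(T)\rho<\nu_{\min}$.*

**Theorem 4.2 (Exact floor).** *Assume (H1), (H2), $\alpha<1$ and $s<1/2$. For every $0<T<T^*$,*
$$\lim_{K\to\infty}\frac{-\log\sigma_K(r(T))}{K^{2s}}=\lim_{k\to\infty}\frac{-\log a_k(T)}{k^{2s}}=\frac{\nu}{2s\beta M(T)}. \tag{6}$$
*In particular, $u(T)$ is not analytic. For $u_0=-A\sin x_1$ with $0<\beta A<\nu$, the limit is $\nu/(2s\beta A)$ for all $T>0$.*

In the last case the limit depends on neither $T$ nor $\alpha$. Shortening the horizon does not change it, and neither does taking $\alpha$ close to one.

The loss of analyticity is not confined to the cone.

**Theorem 4.3 (Almost every datum on a segment).** *Let $d=1$, $\alpha<1$, $s<1/2$, and let $\nu$ be constant. Let $w$ be odd and real analytic, with $-w(x)/\sin x$ extending to a strictly positive function on $\mathbb T$. Consider the data*
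$$u_0^\tau=-(1-\tau)\sin x+\tau w,\qquad \tau\in[0,1].$$
*There is $T_0>0$ such that, for each $T\in(0,T_0]$ and almost every $\tau$,*
$$0<\liminf_{K\to\infty}\frac{-\log\sigma_K(r(T))}{K^{2s}}<\infty .$$

### 4.2 Comparison with richer base fields

One could inject further terms of the Duhamel–Dyson series in $\beta$. Its first $p$ terms form a polynomial of degree $p$ in $u_0$, and the FrFNO base field is the case $p=1$. One could also replace the Fourier band by a learned basis.

**Corollary 4.4.** *Let $\alpha<1$, $s<1/2$, and let $\nu$ be constant. Let $u^\theta$ be the solution with datum $u_0^\theta=-A\sin(x_1-\theta)$, where $0<\beta A<\nu$. Fix $T>0$.*

*(a) Let $\mathcal P$ range over $L^2$-valued polynomial maps of degree at most $p$, and $V$ over real subspaces of $L^2$ of dimension at most $2n$. Then*
$$\inf_{\mathcal P,V}\ \sup_\theta\ \operatorname{dist}\big(u^\theta(T)-\mathcal P(u_0^\theta),V\big)=\sigma_{p+n+1}(u^0(T)).$$
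*As $p+n\to\infty$, this equals $\exp\big(-(1+o(1))\,\nu(p+n)^{2s}/(2s\beta A)\big)$.*

*(b) The formal expansion $u^0=\sum_{n\ge0}\beta^nU_n$ has radius of convergence zero in $C([0,T];L^2)$.*

### 4.3 Scope

Corollary 4.4(a) allows the coordinates in $V$ to be produced by an arbitrary network. Like the FrFNO floor formula in [1], it does not count out-of-band content that pointwise nonlinear layers might generate.

Our examples have $\sigma_K(r)/\sigma_K(u)\to1$. This is compatible with the ratio bound in [1], which assumes an algebraic tail. It shows that band filling gives no asymptotic gain for these data.

All results concern the continuum equation on the torus. The odd one-dimensional solutions also solve the spectral Dirichlet problem on $(0,\pi)$. We make no claim about the Dirichlet square.

## 5 Concluding remarks

For smooth periodic solutions, the floor decays exponentially for all analytic inputs if and only if $\alpha=1$ or $s\ge1/2$. In the remaining range it is stretched exponential in the worst case, and the constant in Theorem 4.1(b) cannot be improved.

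We obtain the exact constant only under (H2). Outside the cone, the lower bound covers short times, almost every parameter, and a subsequence of cutoffs. The rate for data without odd symmetry, whose stagnation points can move, is left open.

## Appendix A. Complete statements and proofs

In A.1–A.6 we replace $u$ by $\beta u$ and so take $\beta=1$.

### A.1 Weighted energy lemma

We use Gevrey weights in the manner of Foias–Temam [12] and Levermore–Oliver [4]. Fix $m\ge0$. Let $W_k=\langle k\rangle^mG_k$ with $G_k=e^{\varphi(|k|)}$, where $\varphi$ has one of two forms:

- **(I)** $\varphi(\xi)=\rho\xi$, with $\rho\ge0$ small.
- **(II)** $\varphi(\xi)=\rho\big((\xi+R)^{2s}-R^{2s}\big)$, with $s<1/2$, $\rho>0$ fixed and $R\ge1$.

Concavity gives $G_l^{-1}\le G_{j+l}/G_j\le G_l$. The *flat limit* means $\rho\to0$ in (I) and $R\to\infty$ in (II). In this limit $G_l$ decreases to $1$ for each $l$.

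For a real trigonometric polynomial $v$, put $g=Wv$ and $Z=\sum_l|l|G_l|\hat v_l|$. Let $Z_L$ be the part of this sum with $|l|>L$. Write $Z^0$ and $Z_L^0$ for the same sums without $G_l$.

**Lemma A.1.** *Let $\delta>0$ and $L\ge1$. For sufficiently flat weights,*
$$\langle W(\nu\Lambda^{2s}v),g\rangle\ge(\nu_{\min}-\delta)\|g\|_s^2-C_\delta\|g\|^2. \tag{7}$$
*For weights (I) and (II), respectively,*
$$|\langle W(v\partial_1v),g\rangle|\le CZ\big(\|g\|^2+\rho\|\Lambda^{1/2}g\|^2\big), \tag{8}$$
$$|\langle W(v\partial_1v),g\rangle|\le\big(2s\rho\|\nabla v\|_\infty+CZ_L+\delta Z\big)\|g\|_s^2+C_{\delta,L}Z\|g\|^2. \tag{9}$$
*The constants are uniform in the flat limit, and $C$ is independent of $\delta$ and $L$.*

*Proof.* Write $k=j+l$ throughout. The left side of (7) differs from $\int\nu\,|\langle\Lambda\rangle^sg|^2$ by
$$\sum_{j,l}\hat\nu_l\,e_{j,l}\,\langle j\rangle^s\hat g_j\,\langle k\rangle^s\overline{\hat g_k},\qquad e_{j,l}=\frac{W_k|j|^{2s}}{W_j\langle j\rangle^s\langle k\rangle^s}-1 .$$
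Let $e^0_{j,l}$ be the value for $\varphi=0$. Then
$$|e^0_{j,l}|\le C\langle l\rangle^{m+1},\qquad |e_{j,l}-e^0_{j,l}|\le C\langle l\rangle^{m+1}(G_l-1).$$
Since $\nu$ is analytic, $e-e^0$ contributes $o(1)\|g\|_s^2$ in the flat limit. Also $e^0_{j,l}\to0$ as $|j|\to\infty$ for fixed $l$. Outside a finite set of pairs $(j,l)$, therefore, $e^0$ contributes at most $\frac\delta2\|g\|_s^2$. The finite set contributes at most $C_\delta\|g\|^2$. This proves (7).

Next,
$$\langle W(v\partial_1v),g\rangle=-\frac12\int g^2\partial_1v+\sum_{j,l}i\hat v_l\,j_1\Big(\frac{W_k}{W_j}-1\Big)\hat g_j\overline{\hat g_k}.$$
The integral is bounded by $Z\|g\|^2$. If $|l|>|j|/2$, then $W_k+W_j\le CW_lG_j$, so these terms total at most $CZ\|g\|^2$ by Young's inequality. If $|l|\le|j|/2$, the mean value theorem gives
$$|j|\,|W_k/W_j-1|\le C|l|G_l\big(1+|j|\varphi'(|j|/2)\big).$$
This proves (8). For weight (II), it bounds the remaining terms with $|l|>L$ by $CZ_L\|g\|_s^2$.

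For $0<|l|\le L$, introduce the vector multiplier $q_j=(|j|\varphi'(|j|))^{1/2}j/|j|$, with $q_0=0$. Uniformly in $R$,
$$|q_j|^2\le2s\rho|j|^{2s},\qquad |q_k-q_j|=O_L(|j|^{s-1}),\qquad |\varphi''(\xi)|\le C\xi^{2s-2}.$$
Taylor's formula yields
$$j_1(W_k/W_j-1)=(l\cdot q_k)(q_j)_1+O_L(1+|j|^{4s-1}).$$
The remainder is $o(|j|^{2s})$ because $s<1/2$. Together with the finitely many small $j$, it contributes at most $\delta Z\|g\|_s^2+C_{\delta,L}Z\|g\|^2$.

The main terms sum to $\int(qg)_1\,\nabla P_Lv\cdot\overline{qg}$, where $P_L$ projects onto $|l|\le L$. The modulus of this integral is at most $2s\rho(\|\nabla v\|_\infty+Z_L)\|g\|_s^2$. ∎

### A.2 Existence and continuation lemma

**Lemma A.2.** *There is a unique maximal smooth solution. If $T^*<\infty$, then $Z^0(u(t))$ is unbounded on $[0,T^*)$. The Galerkin solutions, defined by $\partial_t^\alpha u^J=P_JF(u^J)$ and $u^J(0)=P_Ju_0$, converge to $u$ in $C([0,T];H^m)$ for all $m$ and all $T<T^*$.*

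*Proof.* Estimates (7) and (8) with $\varphi=0$ give
$$\langle F(v),v\rangle_{H^m}\le C_m(1+Z^0(v))\|v\|_m^2. \tag{10}$$
For $e=u-v$ we have $\int e\,(u\partial_1u-v\partial_1v)=\frac12\int e^2\partial_1u$. Hence
$$\langle F(u)-F(v),u-v\rangle\le\big(C+\tfrac12\|\partial_1u\|_\infty\big)\|u-v\|^2, \tag{11}$$
with $C=0$ for constant $\nu$. By (C1) and (C2), this gives uniqueness. It also gives an $L^2$ bound that makes the Galerkin solutions global.

Suppose a smooth solution exists on $[0,T]$. Then $\epsilon_J=\sup_t\|F(P_Ju)-F(u)\|$ decays faster than any power of $J$. For $e=u^J-P_Ju$, (11) gives $\partial_t^\alpha\|e\|^2\le C(\|e\|^2+\epsilon_J^2)$. Thus $\|e\|_m\le CJ^m\epsilon_J$, which proves convergence.

Now fix $m>d/2+1$ and let $y=1+\|u^J\|_m^2$, so that $\partial_t^\alpha y\le Cy^{3/2}$. Suppose $y\le B$ on $[0,t_0]$, and that $y$ first reaches $2B$ at time $t$. For $\alpha<1$, (3) gives
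$$B(t-t_0)^{-\alpha}/\Gamma(1-\alpha)\le C(2B)^{3/2}.$$
So $t-t_0\ge h(B)>0$, and the same is immediate for $\alpha=1$. By (10), all Sobolev norms of $u^J$ are then bounded on $[0,t_0+h(B)]$, uniformly in $J$. The integral equation gives equicontinuity, and Arzelà–Ascoli gives a smooth solution on that interval. Taking $t_0=0$ proves local existence.

If $T^*<\infty$ and $Z^0(u)$ is bounded, then (10) bounds $\|u\|_m$ on $[0,T^*)$. By Galerkin convergence, one value of $B$ works for every $t_0<T^*$ once $J$ is large. Taking $t_0>T^*-h(B)$ extends the solution, a contradiction. ∎

### A.3 Proof of Theorem 4.1

Fix $m>d/2+1$, and put $v=u^J$ and $y=\|Wv\|^2$. Given $\delta\in(0,1)$, Lemma A.2 provides $L$ such that, for large $J$ and all $t\le T$,
$$\|\nabla v\|_\infty\le M(T)+\delta,\qquad Z^0_L\le\delta,\qquad Z^0\le Z_*,$$
where $Z_*$ is independent of $\delta$. Whenever $y\le B$, Cauchy–Schwarz gives
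$$0\le Z-Z^0\le\sqrt B\,\Big(\sum_l|l|^2\langle l\rangle^{-2m}(1-G_l^{-1})^2\Big)^{1/2}.$$
For any fixed $B$, this is at most $\delta$ once the weight is sufficiently flat.

For (b), use weight (II). Since $2s\rho M(T)<\nu_{\min}$, we can fix $\delta$ so small that (7) absorbs the $\|g\|_s^2$ term of (9). Then $\partial_t^\alpha y\le C_1y$ whenever $y\le B$, provided $R$ is large. The constant $C_1$ is independent of $B$, $R$ and $J$.

Choose $y_0=\|u_0\|_m^2+1$ and $B=y_0E_\alpha(C_1T^\alpha)$. Then choose $R$ large enough for this $B$ and for $y(0)<y_0$. By (C2), $y\le B$ on $[0,T]$. Let $J\to\infty$, and use (2) and $G_k\ge e^{-\rho R^{2s}}e^{\rho|k|^{2s}}$.

For (a), repeat the argument with weight (I). If $s\ge1/2$, then (7) absorbs the last term of (8) for small $\rho$. If $\alpha=1$, take $\rho(t)=\rho(0)e^{-C(Z_*+1)t}$ with $\rho(0)$ small. The additional term $\rho'(t)\|\Lambda^{1/2}g\|^2$ in $\frac12y'$ then absorbs it. ∎

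### A.4 Proof of Proposition 3.1

We verify a Nagumo-type tangency condition at a penalized projection onto $\mathcal C$. Norms in this proof are in $\ell^2$, and $F_k(b)=-\nu k^{2s}b_k+Q_k(b)$. For $\epsilon>0$ define
$$\Psi(a)=\min_{b\in\mathcal C}\Big\{\tfrac12\|a-b\|^2+\epsilon N_3(b)\Big\}.$$
This is the Moreau envelope of a proper, lower semicontinuous convex function. It is therefore convex, with Lipschitz gradient $a-b$, where $b$ is the minimizer.

*Step 1: the minimizer has finitely many atoms.* Let $\mu$ represent $b$, and put
$$c_k=b_k-a_k+\epsilon k^3,\qquad \phi(z)=\sum_kc_kz^{k-1}.$$
Adding an atom to $\mu$ shows that $\phi\ge0$ on $[0,1)$. Rescaling $\mu$ shows that $\int\phi\,d\mu=\sum_k c_kb_k=0$. The function $\phi$ is analytic in the unit disc, and
$$\phi(z)\ge\frac{\epsilon}{1-z}-\frac{\|a-b\|}{\sqrt{1-z^2}}>0$$
for real $z$ near $1$. So $\mu$ is supported on finitely many zeros of $\phi$ in $[0,1)$. In particular, $b_k$ decays exponentially.

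*Step 2: $\sum_kc_kF_k(b)\ge0$.* Since $2s\le1$, the function $\xi\mapsto e^{-h\xi^{2s}}$ is completely monotone for $h\ge0$. Products of moment sequences are moment sequences, so $(e^{-hk^{2s}}b_k)_k\in\mathcal C$. Hence $\sum_kc_ke^{-hk^{2s}}b_k\ge0$, with equality at $h=0$. Differentiating there gives $-\sum_kc_kk^{2s}b_k\ge0$.

For the quadratic term, put $\psi=(z\phi)'=\sum_kkc_kz^{k-1}$. Summing geometric series in (4) gives
$$\sum_kc_kQ_k(b)=\frac14\iint\Big[\frac{\psi(z)-\psi(z')}{z-z'}-\frac{z\psi(z)+z'\psi(z')}{1-zz'}\Big]d\mu(z)\,d\mu(z'),$$
where the first quotient means $\psi'(z)$ on the diagonal.

At an atom $z>0$ we have $\phi=\phi'=0$ and $\phi''\ge0$. At an atom $z=0$ we have $\phi=0$ and $\phi'\ge0$. In both cases $\psi=0$ and $\psi'=2\phi'+z\phi''\ge0$. The double integral thus reduces to $\sum_z\mu(\{z\})^2\psi'(z)\ge0$.

*Step 3: removal of the penalty.* Fix $T<T^*$ and put $Z_*=\max_{t\le T}\sum_kk|a_k(t)|$. Step 2 and (5) give
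$$\langle a-b,F(b)\rangle=\sum_k(\epsilon k^3-c_k)F_k(b)\le4\epsilon N_1(b)N_3(b).$$
Combining this with (C1) and (11), we obtain
$$\partial_t^\alpha\Psi(a)\le\big(Z_*+4N_1(b)\big)\Psi(a).$$
Let $C_2=5Z_*+4$ and $B=(N_3(a(0))+1)E_\alpha(C_2T^\alpha)$. If $\Psi(a)\le\epsilon B$, then for every $n$,
$$N_1(b)\le Z_*+n^{3/2}\sqrt{2\epsilon B}+B/n^2 .$$
This is at most $Z_*+1$ if we first take $n$ large and then $\epsilon$ small. Since $\Psi(a(0))\le\epsilon N_3(a(0))$, (C2) gives $\Psi(a(t))\le\epsilon B$ on $[0,T]$. Letting $\epsilon\to0$ shows that $a(t)\in\mathcal C$.

*Step 4: global existence.* On the cone, $S=N_1(a)$ equals both $\|\nabla u\|_\infty$ and $Z^0(u)$. By (4) and (5), $\partial_t^\alpha S\le S^2-\nu S$. Suppose $S(0)<\nu$. At a first time when $S$ reached a level in $(S(0),\nu)$, the left side would be positive by (3) and the right side negative. So $S\le S(0)$, and Lemma A.2 gives $T^*=\infty$. ∎

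### A.5 Proof of Theorem 4.2

Fix $S_*\in(0,M(T))$. By Theorem 4.1(b), (2) and $\sigma_k(u)\ge a_k/\sqrt2$, it suffices to prove
$$\limsup_{k\to\infty}\frac{-\log a_k(T)}{k^{2s}}\le\frac{\nu}{2sS_*}. \tag{12}$$

*Step 1: a linear inequality.* For $0<z<1$ and $j\ge1$ we have $z^{-j}-z^j\ge j(z^{-1}-z)$. Since $a(t)\in\mathcal C$, it follows that
$$a_{k-j}-a_{k+j}\ge j(a_{k-1}-a_{k+1}),\qquad 1\le j<k/2 .$$
Put $S_k(t)=\sum_{j<k/2}ja_j(t)$. Using also $a_{k+j}\le a_k$, we get
$$Q_k(a)\ge\frac k2S_k\,(a_{k-1}-a_{k+1})-a_k\sum_{j\ge k/2}ja_j .$$
The last sum tends to zero uniformly on $[0,T]$. Thus, for large $k$ and $\lambda_k=\nu k^{2s}+1$,
$$f_k:=\partial_t^\alpha a_k+\lambda_ka_k\ \ge\ \frac k2S_k\,(a_{k-1}-a_{k+1})\ \ge\ 0\qquad\text{on }(0,T]. \tag{13}$$
By continuity there are $0<t_1<t_2\le T$, with $t_2-t_1\le1$, such that $S_k\ge S_*$ on $[t_1,t_2]$ for all large $k$.

*Step 2: averaging in time.* Choose an integer $n\ge1$ with $\gamma:=\alpha(n+1)/n<1$. This requires $\alpha<1$. Let $Y(t)=(t_2-t)^{-n}$, and let $\chi=e^{-Y}$ on $[t_1,t_2)$ and $\chi=0$ elsewhere. Define
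$$\bar a_k=\int\chi\,a_k\,dt,\qquad \ell_k=-\log\bar a_k .$$
Then $\bar a\in\mathcal C$.

Every $\bar a_k$ is positive. Otherwise the representing measure would be concentrated at $0$. Then $a_k=0$ for all $k\ge2$ on $(t_1,t_2)$, and $a_1\ge S_*$ there. Equation (4) would give $\partial_t^\alpha a_2=a_1^2/2>0$, whereas (3) and $a_2\ge0$ give $\partial_t^\alpha a_2\le0$. Hence $\ell_k$ is finite, nondecreasing and concave, and it tends to infinity.

*Step 3: the time derivative is of lower order.* For $t_1\le t<t_2$ and $h>0$,
$$\chi(t)-\chi(t+h)\le\chi(t)\min\{1,\ Ch(t_2-t)^{-n-1}\}.$$
For $h\le(t_2-t)/2$ this follows from the mean value theorem. For larger $h$ the minimum equals $1$, provided $C\ge2$. For all other $t$ the left side is nonpositive.

Insert (3), apply Fubini's theorem, and use $a_k\ge0$:
$$\int\chi\,\partial_t^\alpha a_k\,dt=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\!\!\int_{-\infty}^{T} a_k(t)\,\frac{\chi(t)-\chi(t+h)}{h^{1+\alpha}}\,dt\,dh\le C\int_{t_1}^{t_2}Y^\gamma e^{-Y}a_k\,dt .$$
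The region $Y\le2\ell_k$ contributes at most $C\ell_k^\gamma\bar a_k$. In the remaining region, $Y^\gamma e^{-Y}\le Ce^{-Y/2}\le C\bar a_k$, and $a_k\le M(T)$. So for large $k$,
$$\int\chi\,\partial_t^\alpha a_k\,dt\le C\ell_k^\gamma\,\bar a_k. \tag{14}$$

*Step 4: summation over modes.* Put $d_k=\ell_{k+1}-\ell_k$, so that $d_{k-1}\ge d_k\ge0$. Then
$$\frac{\bar a_{k-1}-\bar a_{k+1}}{2\bar a_k}=\frac{e^{d_{k-1}}-e^{-d_k}}2\ge\sinh d_k\ge d_k .$$
Integrating (13) against $\chi$ and using (14) gives $S_*k\,d_k\le\nu k^{2s}+C\ell_k^\gamma$. Summing, and using that $\ell_k$ is nondecreasing,
$$\ell_k\le\frac{\nu}{2sS_*}k^{2s}+C\ell_k^\gamma\log k .$$
For every $\delta>0$, the last term is at most $\delta\ell_k+C_\delta(\log k)^{1/(1-\gamma)}$. Therefore
$$\limsup_{k\to\infty}\ \ell_k/k^{2s}\le\nu/(2sS_*). \tag{15}$$

*Step 5: passage to time $T$.* We use an elementary weak Harnack inequality. Solving the scalar equation in (13) gives
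$$a_k(t)=E_\alpha(-\lambda_kt^\alpha)a_k(0)+\int_0^t\kappa_k(t-t')f_k(t')\,dt',\qquad \kappa_k(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda_kt^\alpha).$$
For $0<\alpha<1$, the functions $E_\alpha(-x)$ and $E_{\alpha,\alpha}(-x)$ are positive and decreasing on $[0,\infty)$. They are asymptotic to $x^{-1}/\Gamma(1-\alpha)$ and $x^{-2}/|\Gamma(-\alpha)|$, respectively, and $\int_0^\infty\kappa_k=1/\lambda_k\le1$ [13]. Since $f_k\ge0$,
$$a_k(T)\ge c\lambda_k^{-2}\Big(a_k(0)+\int_0^Tf_k\Big),\qquad \bar a_k\le\int_0^Ta_k\le Ta_k(0)+\int_0^Tf_k,$$
with $c>0$ independent of $k$. Thus $a_k(T)\ge c'\lambda_k^{-2}\bar a_k$, and (15) gives (12).

The statement about the sine wave follows from Proposition 3.1. ∎

### A.6 Proof of Theorem 4.3

Positivity of the lower limit is Theorem 4.1(b). For finiteness, we show that $a_k(T;\tau)$ extends holomorphically in $\tau$, and then propagate the lower bound from $\tau=0$.

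We use Bazhlekova's maximal regularity theorem, in the Hilbert space case of [14, Theorem 3]. Let $\mathcal B$ be closed and densely defined on a Hilbert space $X$, with $z(z+\mathcal B)^{-1}$ uniformly bounded for $|\arg z|<\alpha\pi/2$. For $1<p<\infty$, the unique solution of $\partial_t^\alpha v+\mathcal Bv=f$, $v(0)=0$, satisfies
$$[v]:=\|\partial_t^\alpha v\|_{L^p(0,T;X)}+\|\mathcal Bv\|_{L^p(0,T;X)}\le C\|f\|_{L^p(0,T;X)}, \tag{16}$$
with $C$ independent of $T$. Since $\alpha<1$, every m-accretive operator satisfies the hypothesis.

*Step 1: the frozen transport operator.* Fix $\tau_0\in[0,1]$ and put $b=u_0^{\tau_0}$. Let $X$ consist of the complex odd $H^2$ functions, with norm $\|v''\|$. On smooth elements define
$$\mathcal Bv=\nu\Lambda^{2s}v+bv'+\omega v .$$
The usual commutator estimate gives $|\operatorname{Re}\langle\Lambda^m(bv'),\Lambda^mv\rangle|\le C_m\|v\|_m^2$. Hence, for large $\omega$, $\mathcal B-1$ is accretive in both $X$ and $X\cap H^3$. Galerkin approximation then solves $\mathcal Bv=f$ in $H^3$ for smooth odd $f$. The range is therefore dense in $X$, and the closure, still denoted $\mathcal B$, is m-accretive.

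Expand $\|\nu\Lambda^{2s}v+bv'\|_X^2$. The commutator estimate with $m=2+s$ bounds the cross term by $C\|v\|_X\|\Lambda^{2s}v\|_X$. It follows that
$$\|v\|_X+\|bv'\|_X\le C\|\mathcal Bv\|_X .$$
Every $f\in X$ vanishes at $0$ and $\pi$, and $|b|\ge c|\sin x|$. So $|f|\le C\|f\|_X|b|$ pointwise. From $(fv')''=f''v'+2f'v''+fv'''$ and $bv'''=(bv')''-2b'v''-b''v'$, we obtain
$$\|fv'\|_X\le C\|f\|_X\|\mathcal Bv\|_X . \tag{17}$$
This extends by closure to the domain of $\mathcal B$.

*Step 2: holomorphic dependence.* For complex $\tau$, the equation for $v=u-u_0^\tau$ is
$$\partial_t^\alpha v+\mathcal Bv=F(u_0^\tau)+\big(\omega-(u_0^\tau)'\big)v-(u_0^\tau-b+v)v' .$$
Take $p>1/\alpha$, so that $\sup_t\|v\|_X\le CT^{\alpha-1/p}[v]$. By (17), on the ball $[v]\le1$ the right side has $L^p(0,T;X)$ norm and Lipschitz constant at most
$$C\big(T^{1/p}+T^{\alpha-1/p}+|\tau-\tau_0|\big).$$
By (16), Picard iteration is a contraction on this ball when $T$ and $|\tau-\tau_0|$ are small. The iterates are polynomials in $\tau$, so the fixed point is holomorphic.

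For $\tau\in[0,1]$, the proof of Lemma A.2 gives smooth solutions with uniform Sobolev bounds on a common interval. They satisfy $[v]\le CT^{1/p}$, so for small $T$ they coincide with the fixed point.

Cover $[0,1]$ by finitely many such discs. We obtain $T_0>0$ and an open ellipse $\Omega\supset[0,1]$ on which, for $T\le T_0$, every $a_k(T;\cdot)$ is holomorphic and bounded by one constant $C_0$.

*Step 3: propagation.* The functions
$$h_k(\tau)=k^{-2s}\log\frac{C_0}{|a_k(T;\tau)|}$$
are nonnegative and superharmonic on $\Omega$. By Theorem 4.2, $h_k(0)$ is bounded for large $k$.

Any nonnegative superharmonic $h$ on $\Omega$ satisfies $\int_0^1h\,d\tau\le C_\Omega h(0)$. To see this, use the Riesz decomposition of $h$ into a nonnegative harmonic function and a Green potential. Harnack's inequality handles the harmonic part. For the Green function $g_\Omega$ we need
$$\int_0^1g_\Omega(\tau,\zeta)\,d\tau\le Cg_\Omega(0,\zeta).$$
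For $\zeta$ near $[0,1]$, the left side is bounded above and $g_\Omega(0,\zeta)$ is bounded below. For other $\zeta$, Harnack's inequality applies again.

Fatou's lemma now gives $\liminf_kh_k(\tau)<\infty$ for almost every $\tau\in[0,1]$. The theorem follows from $\sigma_k(u)\ge|a_k|/\sqrt2$ and (2). ∎

### A.7 Proof of Corollary 4.4

(a) Write $a_k=a_k(T)$. By translation invariance,
$$u^\theta(T)=-\sum_ka_k(\sin kx_1\cos k\theta-\cos kx_1\sin k\theta).$$
Let $\Pi$ be the orthogonal projection onto $V$, and put $\omega_k=\|\Pi\sin kx_1\|^2+\|\Pi\cos kx_1\|^2$. Then $0\le\omega_k\le1$ and $\sum_k\omega_k\le n$.

The map $\theta\mapsto\mathcal P(u_0^\theta)$ is a trigonometric polynomial of degree at most $p$. By Parseval's identity in $\theta$, the mean squared distance is at least
$$\frac12\sum_{k>p}(1-\omega_k)a_k^2\ \ge\ \frac12\sum_{k>p+n}a_k^2=\sigma_{p+n+1}(u^0(T))^2,$$
because $a_k$ is nonincreasing.

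This value is attained. Since $\cos\theta$ and $\sin\theta$ are linear functionals of $u_0^\theta$, the first $p$ modes form a polynomial map of degree at most $p$. Let the next $n$ sine–cosine pairs span $V$. The asymptotic formula follows from (2) and (6).

(b) The coefficients satisfy $U_0=u_{\rm base}$ and
$$\partial_t^\alpha U_n+\nu\Lambda^{2s}U_n=-\sum_{i+j=n-1}U_i\,\partial_1U_j,\qquad U_n(0)=0\quad(n\ge1).$$
So $U_n$ is a trigonometric polynomial of degree at most $n+1$.

If the radius of convergence were positive, then $\sup_{t\le T}\|U_n\|\le C^{n+1}$. For small $\beta>0$ the series would converge in every $C([0,T];H^m)$ to a smooth solution with an exponentially decaying tail. By uniqueness, this contradicts Theorem 4.2. ∎
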